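# Elastic Caching with Interacting Pages, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In elastic caching, an online algorithm pays to change the contents of its cache, and also pays a maintenance cost for the pages it holds. The algorithms of Gupta, Krishnaswamy, Kumar and Panigrahi need this cost to be monotone, which excludes dependencies and communication between pages. We allow a new maintenance cost at every step, equal to the minimum-cut function of an arbitrary directed network plus a monotone submodular function.

For $n$ pages whose weights differ by a factor of at most $W$, and an oblivious adversary, we obtain:

(a) a randomized $O(\log^7(nW))$-competitive algorithm that runs in polynomial time, where the best ratio we know from earlier work is $O(n)$;

(b) an extension to arbitrary size-dependent rents, with $(1+\varepsilon)$ size augmentation;

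(c) a polynomial-time, polylogarithmically competitive algorithm for uniform metric labeling with migration; and

(d) lower bounds showing that the ratio must grow with both $n$ and $W$.

The algorithms solve a regularized semidefinite relaxation. The main technical step turns its solutions, which may oscillate, into a fractional cache that moves little.

## 1 Introduction

Classical caching fixes the size of the cache and counts faults. Gupta, Krishnaswamy, Kumar and Panigrahi [18] replaced the fixed size by a price, as is natural when memory is rented. In their *elastic caching* problem, holding a set of pages incurs a maintenance cost at every step. They obtained competitive ratios of $O(\log n)$ for monotone functions of the cache size, $2$ for monotone submodular functions, and $n$ for all monotone functions.

In all three cases, evicting a page never raises the maintenance cost. This fails once pages interact. A cached module may need a library. Two services may exchange traffic that is free only when they are on the same side of the cache boundary. A query may be fast only when all its tables are cached. Such interactions also change with the workload.

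Each of these costs is a cut function, and the offline problem with such costs is a single minimum cut (see [2]). Online, the only general tool we know is convex function chasing [1, 28], which loses a factor linear in $n$. We show that a polylogarithmic factor suffices, and that it can be achieved efficiently.

Here is the model. There is a set $V$ of $n$ pages with weights $w_i>0$, and $W=w_{\max}/w_{\min}$. The cache starts at $A_0\subseteq V$. At time $t$ the algorithm sees a function $f_t:2^V\to[0,\infty]$, finite on at least one set, and then chooses $A_t$. It pays two costs.

- *Switching cost:* $w(A_t\triangle A_{t-1})$. Charging only for evictions, as in [18], is equivalent up to a factor of 2 and an additive $w(V)$.
- *Maintenance cost:* $f_t(A_t)$.

Let $U=V\cup\{\top,\bot\}$. A **network cost** is given by a directed graph whose nodes include $U$, with arc capacities in $[0,\infty]$. Its value at $A$ is the minimum capacity leaving a node set $Y$ with $Y\cap U=A\cup\{\top\}$.

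A request for $i$ is an infinite arc $\top\to i$. The rule "$i$ needs $j$" is an infinite arc $i\to j$. Traffic is a pair of opposite arcs. A query is a finite arc from $\top$ to an auxiliary node that has infinite arcs to its tables. Network costs are submodular, but in general not monotone.

### 1.1 Our Results

**Theorem 1.1 (Main Theorem).** *Suppose each $f_t$ is a network cost plus a finite, non-negative, monotone submodular function given by a value oracle. There is a randomized polynomial-time online algorithm whose expected cost, for every sequence $B_0=A_0,B_1,\dots,B_T$, is at most*
$$O(1)\sum_t f_t(B_t)+O(\log^7(nW))\sum_t w(B_t\triangle B_{t-1})+O(w_{\min}).$$
*If $f_t$ also contains finite non-negative submodular terms, given by value oracles and depending on at most $r$ pages each, the first factor becomes $O(r^2)$.*

Next we add the size-dependent rent of [18]. Pages have sizes $s_i\ge0$. A menu lists cache sizes $\sigma_m$ with prices $c_m\ge0$, and $c(x)=\min\{c_m:\sigma_m\ge x\}$. A one-item menu is a hard capacity.

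**Theorem 1.2 (Size-Dependent Rent).** *Let $0<\varepsilon\le1$. In addition to the network and monotone submodular costs of Theorem 1.1, charge the optimum $c(s(B_t))$ and the algorithm $c(s(A_t)/(1+\varepsilon))$ at each step. On instances with finite optimum, there is a randomized polynomial-time $O(\varepsilon^{-1}\log^7(nW/\varepsilon))$-competitive algorithm.*

The method also applies when the offline problem is NP-hard. In *uniform metric labeling with migration*, each of $n$ items resides at one of $k$ locations, and moving item $i$ costs $w_i$. Each step specifies a cost in $[0,\infty]$ for each item at each location, finite for at least one location. It also specifies a finite non-negative cost for separating each pair of items.

**Theorem 1.3 (Several Locations).** *Uniform metric labeling with migration has a randomized polynomial-time $O(\log^7(nkW))$-competitive algorithm.*

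Finally, both parameters in Theorem 1.1 are needed.

**Theorem 1.4 (Lower Bounds).** *For network costs with unit weights, every randomized algorithm has ratio $\Omega(\log n)$, and every deterministic one has ratio at least $2n+1$. For every $n$ there are weights with $W\le n^{2n}$ for which every randomized algorithm has ratio $\Omega(n)$.*

We do not claim that the exponent 7 is tight. We also claim no polylogarithmic ratio for an arbitrary non-monotone submodular function given by an oracle.

### 1.2 Our Techniques

The primal-dual algorithms of [18] push each page in one direction between its requests. Cut costs push pages both ways, and a push on one page can move many others. We therefore keep track of pairs of pages. We use a semidefinite relaxation of the whole offline trajectory, which gives a marginal $p_a$ for each page and a distance $d(a,b)$ for each pair.

Following $p$ directly would have low maintenance cost, but we cannot bound its movement. There is room to deviate from it. If $y-p$ is $\frac14$-Lipschitz with respect to $d$, then $y$ is nearly as good as the relaxation for every cut function. The task is to maintain such a $y$ with little movement, which we do in two steps.

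First, we design a regularizer whose curvature controls the change of every *matching* of pairs. A matrix entropy controls the distances. An entropic transport term controls the differences of marginals between nearby pages.

Second, we store approximations of these quantities at each scale, and refresh them one page at a time. The matching bound makes refreshes rare. We compute $y$ by one projection per scale. These projections are non-expansive in $\ell_1$, so the losses at different scales add instead of multiplying.

### 1.3 Related Work

Convex function chasing is $O(n)$-competitive in every $n$-dimensional norm [28]; see also [1]. Applying it to Lovász extensions [26] and rounding at a random threshold gives the $O(n)$ ratio mentioned above. For general convex costs, linear growth is necessary [11]. Logarithmic ratios are known for packing and covering constraints when the packing constraints may be slightly violated [4], and for chasing submodular maximization objectives [10]. Caching with a fixed dependency structure is studied in [5, 14].

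The closest work in spirit follows the posterior distribution of a hidden optimum [22, 27]. The $k$-server proof in [27] also holds estimates fixed between refreshes. That route proves existence by a minimax argument, and [22] proposes extracting concrete algorithms from it. Our relaxation serves as an efficiently computable substitute for the posterior.

Several ingredients have earlier sources. Regularization is used for competitive analysis in [9], and matrix entropy is used for learning cuts in [19]. Measuring a positive semidefinite matrix along a matching is an idea from [21]. Dyadic increments are used in [16], and entropic transport in [13]. Our final smoothing step is the convex clustering penalty of [20].

### 1.4 Preliminaries and Notation

All data are rational, and $\log(nW)$ means $\log(2nW)$. Polynomial time means polynomial in the length of the input seen so far. Random reals are generated bit by bit, so the time for rounding is bounded in expectation.

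We scale so that $w_{\min}=1$ and round the weights up to integers, losing a factor of 2. Let $N\ge\max(2,w(V))$ be an integer, and put $w_\top=w_\bot=N$. Write $\|x\|_w=\sum_a w_a|x_a|$. A *$w$-matching* gives weights $\mu_{ab}\ge0$ to unordered pairs from $U$, with $\sum_b\mu_{ab}\le w_a$ for all $a$. Our parameters are
$$K=\lceil\log_2(200N^2)\rceil\ge10,\qquad H=10K,\qquad \delta_k=2^{-k},\qquad R_k=160K\delta_k,$$
$$\delta=\delta_K,\qquad \gamma=\delta^2/64,\qquad \eta=\gamma/(K^5N).$$
A *dyadic interval* has the form $(m2^e,(m+1)2^e]$ for integers $m,e\ge0$. The *gap* of a convex function $\Phi$ at $X,X'$ is $\frac12\Phi(X)+\frac12\Phi(X')-\Phi(\frac{X+X'}2)$.

For positive definite matrices let $D(P\|Q)=\operatorname{tr}(P\ln P-P\ln Q-P+Q)$. We use the data-processing inequality [25]: if $E_1,\dots,E_m\succeq0$ and $\sum_e E_e\preceq I$, then
$$D(P\|Q)\ge\sum_e D(\operatorname{tr}E_eP\,\|\operatorname{tr}E_eQ)\ge\sum_e\Big(\sqrt{\operatorname{tr}E_eP}-\sqrt{\operatorname{tr}E_eQ}\Big)^2.\tag{1.1}$$
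The second inequality follows from $\ln x\le x-1$.

### 1.5 Roadmap

Section 2 gives the fractional algorithm and proves Theorem 1.1. Section 3 treats rents, Section 4 treats several locations, and Section 5 proves the lower bounds.

## 2 A Polylogarithmically Competitive Algorithm

### 2.1 The Relaxation and the Regularizer

A *profile* is a pseudometric $d$ on $U$ with $d(a,\top)+d(a,\bot)=1$ for all $a$. It defines
$$p_a=d(a,\bot),\qquad \Delta(a,b)=p_a-p_b,\qquad q(a,b)=\tfrac12\big(d(a,b)+\Delta(a,b)\big).$$
Note that $|\Delta|\le d\le1$ and $q(\bot,a)=q(a,\top)=0$. A set $B$ has the cut metric of $B\cup\{\top\}$ as its profile. The resulting $q_B(a,b)$ is 1 if $a\in B\cup\{\top\}$ and $b\notin B\cup\{\top\}$, and is 0 otherwise.

A request will be represented by a convex function $g:[0,1]^{U\times U}\to[0,\infty]$. Call $g$ *admissible* if its epigraph is a polyhedron with inequalities of polynomial bit length and a polynomial-time separation oracle. Sums and partial minimizations preserve this property, by the equivalence of separation and optimization [17]. Put
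$$g^{[r]}(q)=\min\{g(q'):\|q'-q\|_\infty\le r\}.$$
This function is jointly convex in $(q,r)$.

**Definition 1.** A vector $\zeta\in[0,1]^U$ with $\zeta_\top=1$ and $\zeta_\bot=0$ *follows* $q\in[0,1]^{U\times U}$ if, for all $a,b\in U$ and $i\in V$,
$$\zeta_a-\zeta_b\le2q(a,b),\qquad \zeta_i\ge\frac{q(i,\bot)}2-\frac1{4N},\qquad 1-\zeta_i\ge\frac{q(\top,i)}2-\frac1{4N}.$$

**The relaxation.** Take vectors $v_{a,l}$ for $a\in U$ and *layers* $l=0,\dots,j$, subject to the following constraints.

- Every $v_{\bot,l}$ is zero, and every $v_{\top,l}$ is the same unit vector $v_\top$.
- $v_{i,0}=v_\top$ for $i\in A_0$, and $v_{i,0}=0$ for the other pages.
- Every vector $v$ satisfies $\langle v,v_\top\rangle=\|v\|^2$.
- The squared distances among all the vectors obey the triangle inequality.

Let $\mathcal K_j$ be the convex set of their Gram matrices. Layer $l$ has the profile $d^l(a,b)=\|v_{a,l}-v_{b,l}\|^2$, with associated $q^l$. The movement into layer $l$ is
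$$\mathrm{mv}_l=\sum_a w_a\|v_{a,l}-v_{a,l-1}\|^2.$$
These quantities are linear on $\mathcal K_j$. Every sequence of sets starting at $A_0$ gives an *integral* point. A function on $\mathcal K_j$ is also regarded as a function on $\mathcal K_{j'}$ for $j'>j$, by ignoring the later layers.

**The entropy term.** Let $G_j$ be the Gram matrix of the vectors $\sqrt{w_a}\,v_{a,0}$ and $\sqrt{w_a}(v_{a,l'}-v_{a,l})$, for all $a\in U$ and all dyadic $(l,l']\subseteq(0,j]$. Put
$$\mathrm{Ent}_j=\operatorname{tr}h(G_j),\qquad h(x)=(x+\eta)\ln(1+x/\eta)-x.$$
On $[0,\infty)$ the function $h$ is convex and increasing, with $h(0)=0$.

**The transport terms.** Let $\Lambda=\lceil4\ln(6N)\rceil+3$. Let $\psi(x)=x^2/(4\Lambda)$ for $|x|\le\Lambda$, continued linearly with slopes $\pm\frac12$. For a profile $d$ and $1\le k\le K$, put
$$\varphi(a,c)=\psi\Big(\frac{\Delta(a,c)}{R_k}\Big)-\frac{d(a,c)}{R_k},\qquad S_k(d)=R_k\max_\pi\sum_{a,c\in U}\pi_{ac}\Big(\varphi(a,c)-\ln\frac{\pi_{ac}}{w_aw_c}\Big).$$
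The maximum is over non-negative matrices with row and column sums $w$. As a maximum of convex functions, $S_k$ is convex. So is the regularizer
$$\mathrm{Reg}_j=\mathrm{Ent}_j-\mathrm{Ent}_0+\sum_{k=1}^K\big(S_k(d^j)-S_k(d^0)\big)+(3K+1)\sum_{l=1}^j\mathrm{mv}_l,$$
since $\mathrm{Ent}_0$ and $d^0$ are constant.

**Lemma 2.1.** *We have $\mathrm{Reg}_{j+1}\ge\mathrm{Reg}_j+\mathrm{mv}_{j+1}$. At an integral point with $j\le2^H$, we have $\mathrm{Reg}_j\le199K^2\sum_l\mathrm{mv}_l$.*

*Proof.* The matrix $G_j$ is a principal submatrix of $G_{j+1}$, so eigenvalue interlacing gives $\mathrm{Ent}_{j+1}\ge\mathrm{Ent}_j$. Let $m_a=\|v_{a,j+1}-v_{a,j}\|^2$. Between the two layers, $\varphi(a,c)$ changes by at most $\frac32(m_a+m_c)/R_k$. Hence $S_k$ changes by at most $3\,\mathrm{mv}_{j+1}$. This proves the first claim.

At an integral point $G_j$ has rank one, so $\mathrm{Ent}_j=h(\operatorname{tr}G_j)$. Also $\operatorname{tr}G_j-\operatorname{tr}G_0\le(H+1)\sum_l\mathrm{mv}_l$ and $\operatorname{tr}G_j\le4N2^H$. On this range $h'\le16K$. Thus $\mathrm{Reg}_j\le(176K^2+6K+1)\sum_l\mathrm{mv}_l$. ∎

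The next two lemmas show that the regularizer detects changes along matchings.

**Lemma 2.2.** *Let $X,X'\in\mathcal K_j$, with $j\le2^H$, have layer-$j$ profiles $d,d'$. Let $J$ be the gap of $\mathrm{Ent}_j$ at $X,X'$. For every $w$-matching $\mu$,*
$$\sum\mu_{ab}\big(\sqrt{d(a,b)}-\sqrt{d'(a,b)}\big)^2\le(H+1)(16J+4\gamma/K^5).$$

*Proof.* Split $(0,j]$ into dyadic intervals by the binary expansion of $j$. Then $\sqrt{w_a}v_{a,j}$ is a sum of $m\le H+1$ of the vectors defining $G_j$. Let $\mathbf 1_a$ be the indicator vector of their indices, and let $x_{ab}=\mathbf 1_a/\sqrt{w_a}-\mathbf 1_b/\sqrt{w_b}$. Then $x_{ab}^{\mathsf T}G_jx_{ab}=d^j(a,b)$. The $\mathbf 1_a$ have disjoint supports, so
$$\sum\mu_{ab}x_{ab}x_{ab}^{\mathsf T}\preceq2\sum_a\mathbf 1_a\mathbf 1_a^{\mathsf T}\preceq2mI,\qquad \sum\mu_{ab}\|x_{ab}\|^2\le m|U|\le2mN.$$

Let $P,P'$ be the values of $G_j+\eta I$ at $X,X'$, and let $\bar P$ be their average. Then $J=\frac12D(P\|\bar P)+\frac12D(P'\|\bar P)$. Apply (1.1) to both terms, with $E_{ab}=\mu_{ab}x_{ab}x_{ab}^{\mathsf T}/(2m)$. Writing $\eta_{ab}=\eta\|x_{ab}\|^2$, we obtain
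$$\sum\mu_{ab}\Big(\sqrt{d(a,b)+\eta_{ab}}-\sqrt{d'(a,b)+\eta_{ab}}\Big)^2\le8mJ.$$
Deleting $\eta_{ab}$ changes each difference by at most $\sqrt{\eta_{ab}}$. The sum in the lemma is therefore at most $16mJ+4mN\eta$. ∎

**Lemma 2.3.** *Let $J$ be the gap of $S_k$ at profiles $d,d'$. Let $\mu$ be a $w$-matching supported on pairs with $d(a,b),d'(a,b)\le3R_k$. Then*
$$\sum\mu_{ab}\,(\Delta(a,b)-\Delta'(a,b))^2/R_k\le O(K)\,J.$$

*Proof.* Write $R=R_k$. Let $\bar d$ be the average profile, $\bar\varphi$ its function $\varphi$, and $\pi$ its maximizer. By strict concavity $\pi$ is unique, hence symmetric. It is positive, and the Lagrange conditions give
$$\pi_{ac}=w_aw_c\alpha_a\alpha_ce^{\bar\varphi(a,c)}$$
for some $\alpha>0$. Since $\pi_{aa}\le w_a$ and $\bar\varphi(a,a)=0$, we have $\alpha_a\le1$.

The probability distribution $P_a(c)=\pi_{ac}/w_a$ thus satisfies $P_a(c)\le w_ce^{-\bar d(a,c)/(2R)}$. As $w(U)\le3N$, it puts mass at least $\frac12$ on
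$$C_a=\{c:\bar d(a,c)\le2R\ln(6N)\}.$$
For a pair $a,b$ in the support of $\mu$, we have $|\bar\varphi(a,c)-\bar\varphi(b,c)|\le\frac92$ for all $c$. Consequently $P_a\le e^9P_b$.

Let $J_{ac}\ge0$ be the gap of $\varphi(a,c)$, and let $\Gamma_a=\sum_cP_a(c)J_{ac}$. Using $\pi$ as a candidate at both $d$ and $d'$ gives $J\ge R\sum_aw_a\Gamma_a$.

Put $e_{ac}=\Delta(a,c)-\Delta'(a,c)$. If $c\in C_a$, then $c$ is within distance $\Lambda R$ of both $a$ and $b$ in both profiles. So $J_{ac}=e_{ac}^2/(16\Lambda R^2)$, and likewise for $J_{bc}$. Averaging $e_{ab}^2\le2e_{ac}^2+2e_{bc}^2$ over $C_a$ with weights $P_a$ yields
$$e_{ab}^2\le64\Lambda R^2(\Gamma_a+e^9\Gamma_b).$$
Multiply by $\mu_{ab}/R$ and sum. ∎

### 2.2 Online Algorithm for the Relaxation

**The Intuition.** We minimize the cost of all requests so far plus the regularizer. One layer per request would make the ratio depend on $\log T$. We therefore keep using the current layer until the objective has risen noticeably. The offline solution may move in the meantime, and a variable $\nu_j\in[0,1]$ lets the relaxation pay for this. After $2^H$ layers, enough cost has accumulated to pay for a restart.

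**The Formal Algorithm.** A *$\gamma$-minimizer* is a feasible point whose value is within $\gamma$ of the minimum. The objective $\Phi_j$ below is a function of a point of $\mathcal K_j$ and of $\nu_0,\dots,\nu_{j-1}$. The subroutine FILTER is given in Section 2.3.

> **Algorithm 2.1** (one phase)
>
> Set $j=0$, $\Phi_0=F_0=0$ and $\Psi=\nu_0$. Let $d_0$ be the profile of $A_0$. Start a fresh copy of FILTER, and set $\zeta=\text{FILTER}(d_0)$. On each request $g_t$:
>
> 1. Add $g_t^{[\nu_j+\gamma]}(q^j)$ to $\Psi$, and compute a $\gamma$-minimizer of $\Psi$.
> 2. If its value is at most $F_j+3\gamma$, call the request *quiet* and go to Step 5.
> 3. Set $\Phi_{j+1}=\Psi+g_t^{[\gamma]}(q^{j+1})+K^5(\mathrm{Reg}_{j+1}-\mathrm{Reg}_j)$, and increase $j$ by one.
> 4. Compute a $\gamma$-minimizer $X_j$ of $\Phi_j$. Let $F_j$ be its value and $d_j$ its layer-$j$ profile. Set $\zeta=\text{FILTER}(d_j)$ and $\Psi=\Phi_j+\nu_j$.
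> 5. Output $\zeta_t=\zeta$. If $j=2^H$, end the phase.

Each $\Phi_j$ is $K^5\mathrm{Reg}_j$ plus non-negative convex terms. Lemma 2.1 and Step 2 give, for $j<j'$,
$$\Phi_{j'}\ge\Phi_j+K^5\sum_{j<l\le j'}\mathrm{mv}_l,\qquad F_{j+1}\ge F_j+2\gamma.\tag{2.1}$$
Fix a phase, and let $F$ be its last value $F_j$.

**Lemma 2.4.** *For each request $t$ of the phase there is $q_t\in[0,1]^{U\times U}$, within $\ell_\infty$-distance $\delta$ of the $q$ of the profile that produced $\zeta_t$, such that $\sum_tg_t(q_t)\le4F+4\gamma$.*

*Proof.* Suppose request $t$ creates layer $j+1$. Take $q_t$ attaining $g_t^{[\gamma]}(q^{j+1})$ at $X_{j+1}$. Since $\Phi_j\ge F_j-\gamma$ everywhere,
$$g_t(q_t)\le F_{j+1}-F_j+\gamma\le2(F_{j+1}-F_j).$$

For the quiet requests at layer $j$, let $X$ be the point computed at the last of them. Take each $q_t$ attaining its term at $X$. From $\Psi(X)\le F_j+3\gamma$ and $\Phi_j\ge F_j-\gamma$ we get $\nu_j+\sum g_t(q_t)\le4\gamma$. By (2.1), this is at most $2(F_{j+1}-F_j)$ unless $j$ is the last layer.

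It remains to check the distance for quiet requests. The gap of $\Phi_j$ at $X,X_j$ is at most $3\gamma$, so that of $\mathrm{Ent}_j$ is at most $3\gamma/K^5$. Apply Lemma 2.2 to a single pair of weight 1. The square roots of its two distances differ by at most $\sqrt{52(H+1)\gamma/K^5}\le\sqrt\gamma$. Hence the distances differ by at most $2\sqrt\gamma$, and the values of $q^j$ by at most $3\sqrt\gamma$. Finally, $3\sqrt\gamma+\nu_j+\gamma\le8\sqrt\gamma=\delta$. ∎

For a pair $a,b$, which we omit on the right-hand side, define
$$Q_k^{j,j'}(a,b)=\big(\sqrt{d_j}-\sqrt{d_{j'}}\big)^2+\mathbf 1[d_j,d_{j'}\le2R_k]\,\frac{(\Delta_j-\Delta_{j'})^2}{R_k}.$$

**Lemma 2.5.** *For all $j<j'$, all $k$, and every $w$-matching $\mu$,*
$$\sum\mu_{ab}\,Q_k^{j,j'}(a,b)\le O(K^{-4})\,(F_{j'}-F_j).$$

*Proof.* Let $Z=(F_{j'}-F_j)/K^5$, so $Z\ge2\gamma/K^5$. In $X_{j'}$, let $d^\circ$ be the profile of layer $j$, and let $m_a=\|v_{a,j'}-v_{a,j}\|^2$.

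By (2.1) and $\Phi_j\ge F_j-\gamma$, we have $\sum_aw_am_a\le2Z$. Also, the gap of $\Phi_j$ at $X_j,X_{j'}$ is at most $\frac12(F_{j'}-F_j)+\gamma\le K^5Z$. So the gaps of $\mathrm{Ent}_j$ and of $S_k(d^j)$ are at most $Z$.

For a pair $a,b$, put $m=m_a+m_b$. Passing from $d^\circ$ to $d_{j'}$ changes both $d$ and $\Delta$ by at most $m$. The first term of $Q$ is therefore at most $2(\sqrt{d_j}-\sqrt{d^\circ})^2+2m$.

Suppose the second term is nonzero. If $m\ge R_k$, it is at most $16R_k\le16m$. Otherwise $d^\circ\le3R_k$, and it is at most $2(\Delta_j-\Delta^\circ)^2/R_k+2m$. Summing with weights $\mu$ and applying Lemmas 2.2 and 2.3 gives $O(K)Z$. ∎

### 2.3 From Profiles to a Fractional Cache

We first record a property of the maps that the filter uses. The $\ell_1$ part is the argument of Crandall and Tartar [12].

**Claim 1.** *Let $\Omega(y)$ be a sum of closed convex functions of differences $y_a-y_b$, finite somewhere. The map*
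$$\Pi(u)=\arg\min_y\ \tfrac12\sum_aw_a(y_a-u_a)^2+\Omega(y)$$
*is non-expansive in both $\|\cdot\|_\infty$ and $\|\cdot\|_w$.*

*Proof.* Replacing $y,y'$ by $y\wedge y',y\vee y'$ moves the two values of each difference toward each other and preserves their sum. So it does not increase $\Omega(y)+\Omega(y')$. If $u\le u'$, it also does not increase the sum of the quadratic terms for $(y,u)$ and $(y',u')$. By uniqueness of minimizers, $\Pi$ is order-preserving.

The map $\Pi$ commutes with adding constants, which gives the first bound. Optimality in the all-ones direction shows that it preserves $\sum_aw_au_a$. The second bound now follows by summing $|\Pi u-\Pi u'|\le\Pi(u\vee u')-\Pi(u\wedge u')$ with weights $w$. ∎

Below, *projection* means $\Pi$ with $\Omega$ equal to $0$ on a system of difference constraints and $\infty$ elsewhere.

At each level $k=1,\dots,K$, the filter stores a *snapshot* $(\tilde d,\tilde\Delta)$ for every pair, and a counter for every element of $U$. Initially the snapshots agree with $d_0$ and the counters are zero. A pair is *stale* for the current profile if
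$$\min(d,\tilde d)\le R_k\quad\text{and}\quad|d-\tilde d|+|\Delta-\tilde\Delta|>\delta_k.$$
To *refresh* $a$ is to update the snapshots of all pairs containing $a$ and reset its counter. We choose refreshes by the vertex cover rule of [3].

> **Algorithm 2.2** FILTER($d$)
>
> 1. Set $y^0=0$. For $k=1,\dots,K$:
>    - While some pair is stale at level $k$, raise both its counters equally until one reaches its element's weight. Refresh each element whose counter has reached its weight.
>    - Let $y^k$ be the projection of $y^{k-1}$ onto the constraints $y_a-y_b\le\tilde\Delta(a,b)+\frac k{4K}\tilde d(a,b)+3\delta_k$, for all ordered pairs with $\tilde d(a,b)\le R_k$.
> 2. Let $z=\Pi(y^K)$, with $\Omega(z)=3\delta\sum_{\{a,b\}}w_aw_b|z_a-z_b|$.
> 3. Return $\zeta_a=(z_a-z_\bot)/(z_\top-z_\bot)$.

**Lemma 2.6.** *After each call, for all $k$ and all $a,b$,*
$$y^k_a-y^k_b\le\Delta(a,b)+\tfrac k{4K}d(a,b)+4\delta_k.\tag{2.2}$$
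*Suppose consecutive calls produce $y^k$ and $y'^k$, and the second refreshes the set $D$ at level $k$. Then*
$$\|y^k-y'^k\|_w\le\|y^{k-1}-y'^{k-1}\|_w+32\delta_kw(D).$$

*Proof.* Inequality (2.2) is trivial for $k=0$. For $k\ge1$, put $u=y^{k-1}$ and $\beta=\Delta+\frac k{4K}d$. The function $\beta$ obeys the directed triangle inequality. By induction,
$$u_a-u_b\le\beta(a,b)+8\delta_k-d(a,b)/(4K).\tag{2.3}$$
No pair is stale. So every constraint has its right-hand side between $\beta+2\delta_k$ and $\beta+4\delta_k$, and every unconstrained pair has $d\ge R_k/2$.

Let $\xi_a=\max_c(u_c-\beta(c,a))-4\delta_k$. Then $\xi_a-\xi_b\le\beta(a,b)$, so $\xi$ is feasible. By (2.3), $\|\xi-u\|_\infty\le4\delta_k$.

For any $Y\subseteq U$, let $\bar y$ be the projection of $u|_Y$ onto the constraints inside $Y$. By Claim 1, $\bar y$ is within $4\delta_k$ of $\xi$ on $Y$, and hence within $8\delta_k$ of $u$. We claim that
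$$\bar y_a-\bar y_b\le\beta(a,b)+4\delta_k\qquad(a,b\in Y).\tag{2.4}$$
For constrained pairs this is immediate. For the others it follows from (2.3), because $d/(4K)\ge20\delta_k$. Taking $Y=U$ proves (2.2).

Now take $Y=U\setminus D$, and extend $\bar y$ to $i\in D$ by
$$\bar y_i=\max\Big\{\xi_i-4\delta_k,\ \max_{a\in Y}\big(\bar y_a-\beta(a,i)-2\delta_k\big)\Big\}.$$
For $a\in Y$ and $i,i'\in D$ we have:

- $\bar y_a-\bar y_i\le\beta(a,i)+2\delta_k$, by definition;
- $\bar y_i-\bar y_a\le\beta(i,a)+2\delta_k$, by (2.4) and $\bar y_a\ge\xi_a-4\delta_k$;
- $\bar y_i-\bar y_{i'}\le\beta(i,i')$, by the triangle inequality.

So the extension is feasible. It is still within $4\delta_k$ of $\xi$, and thus within $8\delta_k$ of $u$. It is the projection of the vector that equals $u$ on $Y$ and $\bar y$ on $D$. Claim 1 gives $\|y^k-\bar y\|_w\le8\delta_kw(D)$.

Construct $\bar y'$ in the same way for the second call. The constraints inside $Y$ are the same in both calls. Applying Claim 1 on $Y$, and the $8\delta_k$ bounds on $D$, gives
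$$\|\bar y-\bar y'\|_w\le\|u-u'\|_w+16\delta_kw(D).$$
The triangle inequality completes the proof. ∎

**Lemma 2.7.** *The total $\|\cdot\|_w$-movement of $y^K$ in a phase is $O(F)$.*

*Proof.* Fix a level $k$. Whenever a stale pair is processed, record the pair, the amount $\mu$ added to its counters, and the interval $(s,j]$. Here $j$ is the current call and $s$ is the call that took its snapshot. The total weight refreshed is at most $2\sum\mu$.

The records whose intervals contain a given index $l$ form a $w$-matching. Indeed, if such a record involves $a$, then $a$ was not refreshed between the start of call $l$ and that record. All these amounts are therefore added to the counter of $a$ with no reset in between.

We now use the dyadic chaining argument of Rademacher and Menshov. Split the interval of a record into at most $2H$ dyadic pieces. The pair has $d\le R_k$ at one end of the interval. There are two cases.

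- At some endpoint of a piece, $d>2R_k$. Then $\sqrt d$ varies by at least $0.4\sqrt{R_k}$.
- At all these endpoints, $d\le2R_k$. By staleness, either $\sqrt d$ changes by at least $\delta_k/(6\sqrt{R_k})$, or $\Delta$ changes by at least $\delta_k/2$.

In both cases, Cauchy–Schwarz shows that the values of $Q_k$ on the pieces sum to at least $\delta_k^2/(72HR_k)$.

Apply Lemma 2.5 to each dyadic interval and the records that use it. For each of the $H+1$ lengths, the right-hand sides telescope. Thus
$$\frac{\delta_k^2}{72HR_k}\sum\mu\le(H+1)\,O(K^{-4})\,F,$$
and so $\delta_k\sum\mu=O(F/K)$. By Lemma 2.6, each of the $K$ levels adds $O(F/K)$ to the movement. ∎

The last two steps of the filter remove the additive error in (2.2). This is necessary because capacities can be arbitrarily large.

**Lemma 2.8.** *The output $\zeta$ follows every $q'\in[0,1]^{U\times U}$ within $\ell_\infty$-distance $\delta$ of the $q$ of the input profile. Its movement is at most $\frac85$ times that of $y^K$.*

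*Proof.* Write $y=y^K$. Inequality (2.2) reads
$$y_a-y_b\le\tfrac54q(a,b)-\tfrac34q(b,a)+4\delta.\tag{2.5}$$
Optimality of $z$ gives $y_a-z_a=3\delta\sum_{c\ne a}w_c\sigma_{ac}$, where $\sigma_{ac}$ is a subgradient of the absolute value at $z_a-z_c$. Hence $\|y-z\|_\infty\le9N\delta$.

If $z_a>z_b$, then $\sigma_{ab}=1$, $\sigma_{ba}=-1$, and $\sigma_{ac}\ge\sigma_{bc}$ for every other $c$. In that case $z_a-z_b\le y_a-y_b-6\delta$. So for all $a,b$,
$$z_a-z_b\le\tfrac54\,(q(a,b)-\delta)^+\le\tfrac54\,q'(a,b).$$
In particular $z_\bot\le z_a\le z_\top$. Applying (2.5) to $(\bot,a)$ and $(a,\top)$ gives
$$z_a-z_\bot\ge\tfrac34q(a,\bot)-20N\delta,\qquad z_\top-z_a\ge\tfrac34q(\top,a)-20N\delta.$$
Since $20N\delta\le1/(10N)$, we have $\frac58\le z_\top-z_\bot\le\frac54$. Dividing gives the three inequalities of Definition 1.

On the convex region where $z_\bot\le z_i\le z_\top$ and $z_\top-z_\bot\ge\frac58$, each partial derivative of $\zeta_i$ is at most $\frac85$ in absolute value. The movement bound follows from $w_\top=w_\bot\ge w(V)$ and Claim 1. ∎

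We can now summarize the fractional algorithm.

**Theorem 2.1.** *Let $g_1,g_2,\dots$ be admissible, each finite at $q_B$ for some set $B$. The algorithm is deterministic, runs in time polynomial in the input and $\log N$, and starts at the indicator $\zeta_0$ of $A_0\cup\{\top\}$. For every $T$ there are $q_1,\dots,q_T$ such that $\zeta_t$ follows $q_t$ and, for all $B_0=A_0,B_1,\dots,B_T$,*
$$\sum_t\big(g_t(q_t)+\|\zeta_t-\zeta_{t-1}\|_w\big)\le O\Big(1+\sum_tg_t(q_{B_t})+\log^7N\sum_tw(B_t\triangle B_{t-1})\Big).$$

*Proof.* The only vector that follows $q_{A_0}$ is the indicator of $A_0\cup\{\top\}$, so each phase starts there. By Lemmas 2.4, 2.7 and 2.8, a phase costs $O(F+\gamma)$. A restart costs at most $N$.

Let $\mathsf S$ and $\mathsf M$ be the $g$-cost and switching cost of $(B_t)$ in a phase. Regard this trajectory as starting the phase at $A_0$. This adds at most $N$ to its switching cost, and nothing in the first phase.

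Form the integral point whose layer $j$ is the set held when that layer was created. Set $\nu_j=1$ if the trajectory moves at a request whose Step 1 uses layer $j$, and $\nu_j=0$ otherwise. Each request contributes at most two terms, each at most $g_t(q_{B_t})$. With $\rho=200K^7$, Lemma 2.1 gives
$$F\le2\mathsf S+\rho(\mathsf M+N)+\gamma.$$
A completed phase has $F\ge2\gamma2^H\ge2(\rho N+1)$. Hence $F\le4\mathsf S+2\rho\mathsf M$, and $F$ also covers the restart. In an unfinished phase, the term $\rho N$ is either absent or covered by the preceding phase. This proves the cost bound.

For the running time, note that there is at most one new layer per request. The domain of each convex program is bounded and has an exact polynomial-time separation oracle. Shrink the product of $\mathcal K_j$ and the $\nu$-cube by the factor $\gamma/2$ toward an integral point as above, built from a trajectory of finite cost. The slack $\gamma$ in the request terms keeps the whole image in the domain. In its free coordinates, $\mathcal K_j$ contains the convex hull of the integral points, which contains a ball of inverse-polynomial radius. So the domain contains a ball of radius $2^{-\mathrm{poly}}$.

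On the domain the objective is at most $2^{\mathrm{poly}}$. Its values and approximate subgradients can be computed to any accuracy in polynomial time. For $S_k$ this is a concave maximization, and for $\mathrm{Ent}_j$ it is an eigenvalue computation. The ellipsoid method [17] therefore finds a $\gamma$-minimizer.

In the filter, each loop ends within $|U|$ iterations. Each map $\Pi$ is a convex quadratic program, solvable exactly in polynomial time [24]. On each connected component of its tight constraints, a projection equals a weighted average of its inputs, shifted by sums of right-hand sides. Bit lengths therefore grow only additively over the levels. ∎

### 2.4 Online Rounding

*Proof of Theorem 1.1.* Take $N=\max(2,w(V))\le2nW$. Draw one uniform $\theta\in(0,1)$ and set $A_t=\{i\in V:\zeta_{t,i}>\theta\}$. The expected switching cost equals the movement of $\zeta$. By Theorem 2.1, it suffices to give, for each term $f$ of $f_t$, an admissible $g$ such that
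$$g(q_B)\le f(B)\ \text{ for all }B,\qquad \int_0^1f(\{i:\zeta_i>\theta\})\,d\theta\le2g(q)\ \text{ whenever }\zeta\text{ follows }q.\tag{2.6}$$

*Network costs.* Let $g(q)$ be the minimum of $\sum_e\mathrm{cap}(e)\,\ell_e$ over lengths $\ell\ge0$ that vanish on infinite arcs and satisfy $\mathrm{dist}_\ell(a,b)\ge q(a,b)$ for all $a,b\in U$. This is a linear program. The indicator of a minimum cut shows that $g(q_B)\le f(B)$.

Given an optimal $\ell$, extend $\zeta$ to all nodes by
$$\zeta_u=\max_{a\in U}\big(\zeta_a-2\,\mathrm{dist}_\ell(a,u)\big)^+.$$
This agrees with $\zeta$ on $U$, and $\zeta_u-\zeta_v\le2\ell_{uv}$ on every arc. So arc $e$ leaves $\{\zeta>\theta\}$ with probability at most $2\ell_e$, and an infinite arc never does.

*Monotone submodular costs.* Let $g(q)=\int_0^1f(\{i:q(i,\bot)>\theta\})\,d\theta$. This Lovász extension is convex, and the greedy algorithm separates over its epigraph [26]. Since $\zeta_i\le2q(i,\bot)$, monotonicity gives (2.6).

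*Terms on at most $r$ pages.* We replace such a term by a network cost, using the cut approximation of [15]. Let $Y$ be its set of pages. For distinct $a\in Y\cup\{\top\}$ and $b\in Y\cup\{\bot\}$, let $Y_{ab}$ minimize $f$ among the sets $A\subseteq Y$ with $q_A(a,b)=1$. It can be found by submodular minimization [17]. Add an arc $a\to b$ of capacity $f(Y_{ab})$.

Every arc cut by $A\subseteq Y$ has capacity at most $f(A)$, so the cut costs at most $(r+1)^2f(A)$. Conversely, $A=\bigcup_a\bigcap_bY_{ab}$, where $(a,b)$ ranges over the cut arcs. A non-negative submodular function is subadditive under both union and intersection. So the cut costs at least $f(A)$. ∎

## 3 Elastic Caching with Size-Dependent Rent

*Proof of Theorem 1.2.* Take $N=\max(w(V),\lceil6/\varepsilon\rceil)$. Add to $g_t(q)$ the value $g^{\rm rent}(q)$ of the following linear program, a simplified form of the one in [18, Section 5]:
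$$\min\sum_mc_m\lambda_m\quad\text{subject to}\quad\sum_m\lambda_m=1,\quad0\le x_{im}\le\lambda_m,\quad\sum_is_ix_{im}\le\sigma_m\lambda_m,\quad\sum_mx_{im}\ge1-q(\top,i).$$
Clearly $g^{\rm rent}(q_B)\le c(s(B))$. Draw $\theta$ uniformly from $(1-\varepsilon/12,1)$. This multiplies the bounds of Section 2.4 by at most $12/\varepsilon$.

Let $A$ be the resulting cache, and suppose $\zeta$ follows $q$. Every $i\in A$ has $q(\top,i)\le\varepsilon/6+1/(2N)\le\varepsilon/4$. An optimal $(\lambda,x)$ therefore satisfies
$$\sum_m\lambda_m\,(s(A)-\sigma_m)^+\le\sum_{i\in A}s_i\sum_m(\lambda_m-x_{im})\le\varepsilon s(A)/4.$$
If $\sigma_m<s(A)/(1+\varepsilon)$, then $s(A)-\sigma_m>\varepsilon s(A)/2$. Such menu items carry at most half of $\lambda$. Every other item has price at least $c(s(A)/(1+\varepsilon))$. So the algorithm's rent is at most $2g^{\rm rent}(q)$, and Theorem 2.1 completes the proof. ∎

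## 4 Placement among Several Locations

*Proof of Theorem 1.3.* Create a page $ix$ of weight $w_i$ for each item $i$ and location $x$. Take $N$ to be the total weight of these pages, or 2 if that is larger. For assignment costs $\alpha_{ix}$ and separation costs $\kappa_{ij}$, let
$$g(q)=\sum_{i,x}\alpha_{ix}\,q(ix,\bot)+\frac12\sum_{\{i,j\}}\kappa_{ij}\sum_x\big(q(ix,jx)+q(jx,ix)\big).$$
Restrict $g$ to those $q$ with $\sum_xq(ix,\bot)\ge1$ for all $i$, and with $q(ix,\bot)=0$ whenever $\alpha_{ix}=\infty$. At the set representing a placement, $g$ equals the cost of that placement. If $\zeta$ follows a feasible $q$, then $\sum_x\zeta_{ix}\ge\frac12-\frac k{4N}\ge\frac14$.

We use Kleinberg–Tardos rounding [23], with one sequence of independent uniform pairs $(x,\theta)$ shared by all items and times. Item $i$ goes to the location of the first pair with $\theta<\zeta_{ix}$. It goes to $x$ with probability at most $4\zeta_{ix}\le8q(ix,\bot)$.

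Two vectors of mass at least $\frac14$ receive different locations with probability at most four times their $\ell_1$-distance. Applied to two items at one time, this bounds the separation cost by $O(g(q))$. Applied to one item at consecutive times, it bounds migration by four times the movement of $\zeta$. Now apply Theorem 2.1. ∎

## 5 Lower Bounds

*Proof of Theorem 1.4.* List the pages between $\top$ and $\bot$, and join each node to its predecessor by an infinite arc. The feasible caches are then the prefixes. Forward arcs between consecutive nodes give these prefixes arbitrary costs.

With unit weights and a fixed list, this is a metrical task system on an $(n+1)$-point path. Every $m$-point metric has deterministic ratio $2m-1$ [7] and randomized ratio $\Omega(\log m)$ [8]. This proves the first claim.

For the second we use a recursion in the style of [6]. Set
$$M_k=\max(4,\lfloor k^2/12\rfloor),\qquad T_1=1,\qquad T_{k+1}=M_kT_k,\qquad a_k=T_k/2^{k-1},\qquad w_k=2a_k.$$
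Then $a_{k+1}\ge2a_k$ and $W\le n^{2n}$. For each $k$, divide a sequence of $T_{n+1}$ steps into consecutive *$k$-blocks* of length $T_k$. A target $v_t\in\{0,1\}^n$ has its $k$-th bit drawn independently and uniformly in each $k$-block.

At time $t$, list the ones of $v_t$ by decreasing index, followed by its zeros by increasing index. Charge 1 for the prefix $v_t$ and 0 for the other prefixes. The free prefixes are obtained by choosing $k$, keeping the bits of $v_t$ above $k$, and setting bits $1,\dots,k$ to the opposite of its $k$-th bit.

*The online cost.* Let $P_t(x)=\sum_{s\ge t}\Pr[v_s=x\mid v_1,\dots,v_t]$. Suppose $k$ is the highest bit where $x$ and $x'$ differ. Times outside the current $k$-block contribute equally to $P_t(x)$ and $P_t(x')$. Time $t$ contributes at most $a_1$ to either. For $2\le j\le k$, the times in the current $j$-block but outside the current $(j-1)$-block contribute at most $T_j2^{-(j-1)}=a_j$. Thus
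$$|P_t(x)-P_t(x')|\le\sum_{j\le k}a_j\le w_k.$$
It follows that the expected cost of step $t$ is at least $\mathbb E P_t(A_{t-1})-\mathbb E P_{t+1}(A_t)$. Summing, every online algorithm pays at least $T_{n+1}/2^n=a_{n+1}$ in expectation.

*The offline cost.* We serve a $(k+1)$-block, given that the cache agrees with the target above bit $k$, as follows. Set bit $k$ to the value that occurs least often among its $M_k$ sub-blocks. Where the target agrees, recurse. In each other sub-block, set all lower bits equal to bit $k$. This costs at most $4a_{k-1}$ and makes the sub-block free.

Let $o_k$ be the resulting expected cost of a $k$-block, charging every setting of a bit in full. Then $o_1=1$. A sum of $M$ random signs has expected absolute value at least $\sqrt{M/3}$, by Hölder's inequality. Hence, for $k\ge2$,
$$o_{k+1}\le\frac{M_k}2\Big(1-\frac1{\sqrt{3M_k}}\Big)o_k+2a_k+4M_ka_{k-1}.$$
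For $k\ge7$, the ratios $r_k=o_k/a_k$ therefore satisfy $r_{k+1}\le(1-2/k)r_k+O(1/k^2)$. By induction $r_k=O(1/k)$, so the expected offline cost is $O(a_{n+1}/n)$.

Both estimates hold from any starting cache. Independent repetitions therefore overcome any additive constant. ∎
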